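# Pairwise Relaxation in Second Order Value Iteration: Third Order Policies and the Exact Smoothing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized second order value iteration solves a discounted Markov Decision Process (MDP) by applying Newton's method to a Bellman equation that is smoothed with a parameter $N$ and relaxed with a parameter $w$. A scalar $w$ turns out only to replace $N$ by $Nw$. We give each state-action pair its own relaxation parameter and determine what relaxation gains when the transitions are arbitrary and the rewards are independent random variables. The expected loss of the greedy policy is $O(N^{-3})$ if the parameters are proportional to certain expected visit counts, and is of order $N^{-2}$ otherwise. For rewards with hazard rate at most $\kappa$, we find the worst expected value error over all finite MDPs exactly, for every $N$, scalar $w$ and discount factor $\gamma$. Its leading term is $\pi^2\kappa/(12(1-\gamma)N^2w^2)$. We also obtain the optimal order for Gaussian rewards.

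## I. Introduction

Newton's method needs a differentiable equation. To apply it to an MDP, one replaces the maximum in the Bellman equation by a log-sum-exp function with parameter $N$. Kamanchi, Diddigi and Bhatnagar [1] combine this with successive relaxation and call the result Generalized Second Order Value Iteration (G-SOVI). Their relaxation parameter is a single number $w$, at most

$$w^*=\min_{i,a}\frac{1}{1-\gamma p(i|i,a)} .$$

The Newton iterates converge quickly, so the accuracy of the method is decided by the error of their limit. In [1] this error is bounded by a multiple of $1/N$. The errors reported there for randomly generated MDPs fall faster, roughly like $(Nw)^{-1.6}$ over the tabulated range.

This suggests a question. *How much does relaxation gain on an MDP with random rewards, and is anything lost by taking the minimum over pairs in $w^*$?*

We answer the first part with an exact worst-case formula. For the second part, we show that taking the minimum can cost a full order of accuracy in the policy. If the only cycles of the MDP are self-loops, the choice $w(i,a)=1/(1-\gamma p(i|i,a))$ gives expected loss $O(N^{-3})$. Every scalar choice gives order $N^{-2}$ as soon as two actions at one state have different values of $\gamma p(i|i,a)$. We characterize, for all finite MDPs, the relaxations that achieve the third order.

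## II. Related Work and Our Contributions

Successive relaxation for MDPs is studied by Reetz [2]. Dividing by $1-\gamma p(i|i,a)$ separately for each pair is the classical Jacobi transformation [3], which is used to speed up value iteration. The link between Newton's method and policy iteration is developed in [4]. Rust [5] treats the smoothed equation and interprets it through Gumbel reward shocks that are redrawn at every step.

The general bound on the smoothing error is $\log|A|/(N(1-\gamma))$; see [6] and [1]. Müller and Cayci [7] prove exponential decay for a fixed MDP, at a rate set by its smallest action gap. With random rewards this gap shrinks as the MDP grows, so their rate is not uniform in the size of the MDP. Random rewards are used in [8] to bound the running times of algorithms for deterministic games.

We borrow several ideas. Hazan and Jaakkola [9] bound a log-partition function by an expected maximum under Gumbel perturbations, by exchanging expectations with maxima. That argument uses each perturbation once, whereas a trajectory of an MDP may collect the same reward many times. Theorem 2 overcomes this difficulty. Lemma 4 is a form of Pratt's comparison of risk aversions [10]. The extremal example in Theorem 3 is the random energy model in Ruelle's Poisson form [11]. Bounding a gap by fixing the other random coefficients is standard in smoothed analysis [12].

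Our contributions are the following.

- We characterize the reward-independent relaxations whose greedy policy has third order expected loss (Theorem 1).
- We prove that, in every MDP, the smoothed value is at most the expected optimal value under Gumbel shocks that are drawn once and then kept (Theorem 2).
- We compute the exact worst-case expected value error for rewards of bounded hazard rate (Theorem 3). It depends on neither the number of states nor the number of actions.
- For Gaussian rewards we find the optimal dependence on $N$, the discount factor and the number of actions (Theorem 4).

## III. Background and Preliminaries

Let $(S,A,p,r,\gamma)$ be a finite MDP with $K=|A|\ge2$ and $0\le\gamma<1$. Put $H=1/(1-\gamma)$. For $V\in\mathbb R^S$ write

$$(PV)(i,a)=\sum_jp(j|i,a)V(j),\qquad R_V(i,a)=r(i,a)+\gamma(PV)(i,a)-V(i).$$

Policies are stationary and deterministic. The value of $\pi$ is $V^\pi$, and the optimal value is $V^*$, or $V^*(r)$ when the rewards vary. Vector inequalities are componentwise. The smooth maximum is $g_N(x)=\frac1N\log\sum_ae^{Nx_a}$.

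When the rewards are random, the $r(i,a)$ are independent, have densities and finite means, and are drawn once before the MDP is solved. Their laws may differ. We use two conditions on the density $f$ of a reward $X$:

$$\text{(U)}\quad f(x)\le\kappa\,\mathbb P(X>x)\ \ \forall x,\qquad\qquad\text{(L)}\quad f(x)\le\kappa\,\mathbb P(X\le x)\ \ \forall x.$$

Both hold when Laplace or logistic noise of scale $1/\kappa$ is added to arbitrary rewards. Exponential and Gumbel noise of that scale satisfy (U).

Let $c_E$ be Euler's constant. A *centered Gumbel* variable is $\xi=-\log\mathcal E-c_E$, where $\mathcal E$ is exponential with mean one. It has mean zero, and for $0\le x<1$,

$$\psi(x):=\log\mathbb Ee^{x\xi}=\log\Gamma(1-x)-c_Ex=\sum_{k\ge2}\frac{\zeta(k)}{k}x^k .$$

If $\mu$ is a positive probability vector and the $\xi_a$ are independent centered Gumbel variables, then $\max_a(\log\mu_a+\xi_a)$ is centered Gumbel and is independent of the maximizing index. This restates the corresponding fact about the minimum of independent exponential variables.

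## IV. Proposed Algorithm

Choose numbers $w(i,a)>0$. Like $w^*$, they may depend on $p$ and $\gamma$ but not on the rewards. Define

$$(UQ)(i,a)=V(i)+w(i,a)R_V(i,a),\qquad\text{where }V(j)=g_N(Q(j,\cdot)).$$

For constant $w$ this is the operator of [1]. With $\mu(c|k)\propto e^{NQ(k,c)}$, its Jacobian is

$$J_U(Q)\big((i,a),(k,c)\big)=\Big[w(i,a)\gamma p(k|i,a)+(1-w(i,a))\mathbf 1_{\{k=i\}}\Big]\mu(c|k).$$

**Algorithm 1 (G-SOVI with pairwise relaxation).**

1. Choose any $Q_0$.
2. Repeat $Q_{n+1}=Q_n-(I-J_U(Q_n))^{-1}(Q_n-UQ_n)$.
3. Return the last iterate and a greedy policy for it.

Let $\nu^\pi(i,a)$ be the expected discounted number of visits to $i$, starting from $i$, when $a$ is always used at $i$ and $\pi$ is used elsewhere. Let $q(k)=\mathbb E_k^\pi[\gamma^{T}]$, where $T\ge0$ is the hitting time of $i$. The function $q$ does not depend on the action used at $i$, and

$$\nu^\pi(i,a)=\frac1{1-\gamma(Pq)(i,a)}. \tag{1}$$

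Define the *imbalance* of $w$ by

$$\lambda=\max_{\pi,i,a,b}\left(\frac{w(i,a)}{w(i,b)}-\frac{\nu^\pi(i,a)}{\nu^\pi(i,b)}\right)\ge0 .$$

It is zero exactly when $w(i,\cdot)$ is proportional to $\nu^\pi(i,\cdot)$ for all $i$ and $\pi$.

**Remark 1.** We propose the choice $w^\circ(i,a)=1/(1-\gamma p(i|i,a))$, which adds nothing to the cost of an iteration. If the transition graph has no cycles other than self-loops, then (1) gives $\nu^\pi=w^\circ$, and so $\lambda=0$.

## V. Convergence and Error Analysis

Throughout, put

$$\tau(i,a)=\frac1{Nw(i,a)},\qquad\tau=\max_{i,a}\tau(i,a),\qquad\eta=H\tau\log K .$$

**Lemma 1.** *$U$ has a unique fixed point $Q'$. It equals $V'+wR_{V'}$, where $V'$ is the unique solution of*

$$\sum_a\exp\big(R_{V}(i,a)/\tau(i,a)\big)=1,\qquad i\in S. \tag{2}$$

*If $\pi'$ is greedy for $Q'$, then $0\le V'-V^*\le\eta$ and $0\le V^*-V^{\pi'}\le\eta$.*

*Proof.* The function $g_N$ commutes with adding constants. Hence $Q=UQ$ holds exactly when $Q=V+wR_V$ for some $V$ with $g_N(wR_V)=0$ at every state. The last condition is (2).

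Let $m_i(y)$ be the root $v$ of $\sum_ae^{(y_a-v)/\tau(i,a)}=1$. This function is increasing and commutes with adding constants. It is convex because its epigraph is a sublevel set of a convex function. Substituting $v=\max_ay_a$ and $v=g_{1/\tau}(y)$ gives

$$\max_ay_a\le m_i(y)\le g_{1/\tau}(y)\le\max_ay_a+\tau\log K. \tag{3}$$

Equation (2) reads $V(i)=m_i\big((r+\gamma PV)(i,\cdot)\big)$, whose right side is a monotone $\gamma$-contraction. This gives existence and uniqueness, and (3) gives the first bound.

A greedy action has the largest term in (2), and that term is at least $1/K$. Hence $R_{V'}(i,\pi'(i))\ge-\tau\log K$, and so $V^{\pi'}\ge V'-\eta\ge V^*-\eta$. ∎

**Remark 2.** For constant $w$, equation (2) shows that $V'$ and $\pi'$ depend only on $Nw$. The value estimate in [1] is $\max_aQ'(i,a)$. Since $V^*(i)-V'(i)\le\max_aR_{V'}(i,a)\le0$, its error is at most $\max(1,w-1)\,(V'(i)-V^*(i))$.

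**Lemma 2.** *For all positive $w$ and all $Q_0$, Algorithm 1 is well defined and converges to $Q'$ with second order.*

*Proof.* We use the usual monotonicity argument [4]. Let $\ell_n\le g_N$ be the tangent of $g_N$ at $Q_n$, taken state by state. It also commutes with adding constants. The Newton step solves $Q=V+wR_V$ with $V=\ell_n(Q)$, or equivalently $\ell_n(wR_V)=0$.

The linear part of $V\mapsto \ell_n(wR_V)$ is $-M_n$. Here $M_n$ is a positive diagonal matrix times $I-\gamma P_n$ for a stochastic matrix $P_n$, so $M_n^{-1}\ge0$. The step therefore has a unique solution $Q_{n+1}=V_{n+1}+wR_{V_{n+1}}$. In particular, $I-J_U$ is invertible everywhere.

From $\ell_n(wR_{V'})\le0$ we get $V_{n+1}\le V'$. For $n\ge1$,

$$M_n(V_{n+1}-V_n)=g_N(wR_{V_n})\ge\ell_{n-1}(wR_{V_n})=0 .$$

Thus $V_n$ increases to a limit. The $M_n$ are bounded, so the limit solves (2). The rate is second order because $U$ is smooth and $I-J_U(Q')$ is invertible. ∎

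We first study the loss $L=V^*-V^{\pi'}$ of the greedy policy.

**Theorem 1.**

*(a) If the rewards satisfy (L), then for every state $i$,*

$$\mathbb EL(i)\le\lambda\,K\kappa H\eta^2+4(K\kappa H)^2\eta^3 .$$

*In particular, $\lambda=0$ gives $\mathbb EL(i)=O(N^{-3})$, uniformly in the number of states.*

*(b) Fix $p,\gamma,w$ with $\lambda>0$, and let the reward densities be positive and continuous. Then there are a state $s$ and $c>0$ such that $\mathbb EL(s)\ge cN^{-2}$ for all large $N$.*

*Proof.* *Step 1: the gaps.* For a policy $\pi$ and $b\ne\pi(j)$, the gap $\Delta(j,b)=-R_{V^\pi}(j,b)$ has the form $\theta-r(j,b)$, where $\theta$ depends only on the rewards used by $\pi$. Almost surely no gap is zero, and the optimal policy $\pi^*$ is the only policy with all gaps positive.

Condition on $\pi^*$ and on the rewards it uses. The gaps are then independent. By (L), each has density $f(\theta-t)/\mathbb P(X\le\theta)\le\kappa$ at $t>0$.

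*Step 2: an identity.* Let $G=(I-\gamma P_{\pi^*})^{-1}$ and $\beta(j)=-R_{V'}(j,\pi^*(j))$. Then $V'-V^*=G\beta$, and $0\le\beta\le\eta$ by Lemma 1. Fix $s$, put $a=\pi^*(s)$, and let $b\ne a$. We have

$$R_{V'}(s,b)=-\Delta(s,b)+\sum_jc_j\beta(j),\qquad c_j=\gamma\sum_kp(k|s,b)G(k,j)-G(s,j). \tag{4}$$

The rows of $G$ sum to $H$, so $\sum_j(c_j)_+\le H$ and $\sum_j|c_j|\le2H$. With $q$ defined for the state $s$, we have $G(k,s)=q(k)\nu^{\pi^*}(s,a)$. Hence (1) gives $c_s=-\nu^{\pi^*}(s,a)/\nu^{\pi^*}(s,b)$, and

$$\frac{Q'(s,b)-Q'(s,a)}{w(s,b)}=-\Delta(s,b)+\left(\frac{w(s,a)}{w(s,b)}-\frac{\nu^{\pi^*}(s,a)}{\nu^{\pi^*}(s,b)}\right)\beta(s)+\sum_{j\ne s}c_j\beta(j). \tag{5}$$

When $\lambda=0$, the error created at $s$ cancels from the comparison of actions at $s$. A wrong choice then requires near ties at two different states.

*Step 3: the other states.* At a state $j$, the vector $y=(r+\gamma PV')(j,\cdot)$ satisfies $y_d-y_{\pi^*(j)}\le\eta-\Delta(j,d)$ for $d\ne\pi^*(j)$. Since $\beta(j)=m_j(y)-y_{\pi^*(j)}$, inequality (3) gives

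$$\beta(j)\le\bar\beta(j):=\sum_{d\ne\pi^*(j)}\tau\log\big(1+e^{(\eta-\Delta(j,d))/\tau}\big).$$

This bound depends only on the gaps at $j$. Use $\log(1+e^x)=x_++\log(1+e^{-|x|})$ and $\tau\le\eta/\log2$. The conditional mean of $\bar\beta(j)$ is then at most

$$K\kappa\big(\eta^2/2+\zeta(2)\tau^2\big)\le4K\kappa\eta^2 .$$

*Step 4: proof of (a).* By (5), $\pi'(s)=b$ implies

$$\Delta(s,b)\le\lambda\eta+\sum_{j\ne s}(c_j)_+\bar\beta(j).$$

The two sides are conditionally independent. The conditional probability that $\pi'(s)\ne\pi^*(s)$ is therefore at most $K\kappa(\lambda\eta+4K\kappa H\eta^2)$.

Where the policies agree, $L=\gamma P_{\pi^*}L$. Everywhere, $0\le L\le\eta$. Hence $L\le\eta\,G\,\mathbf 1_{\{\pi'\ne\pi^*\}}$, and taking expectations proves (a).

*Step 5: proof of (b).* Let $\pi,s,a,b$ attain $\lambda$. Since $\nu^\pi(s,\cdot)$ does not depend on $\pi(s)$, we may take $\pi(s)=a$. Fix a small $t>0$ and consider the following event:

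- the rewards used by $\pi$ lie in $[0,1]$;
- $\Delta(s,b)\in[t/(2N),\,t/N]$;
- all other gaps of $\pi$ lie in $[1,2]$.

These quantities are linear coordinates on the space of rewards, so the event has probability at least $c'/N$ for some $c'>0$. On it, $\pi=\pi^*$, and $\bar\beta(j)=o(1/N)$ uniformly for $j\ne s$.

Suppose $\pi'(s)=a$. Then (5) gives $\lambda\beta(s)\le(t+o(1))/N$. By (4), both $-R_{V'}(s,a)$ and $-R_{V'}(s,b)$ are at most $(Ct+o(1))/N$, with $C$ independent of $t$ and $N$. For small $t$ and large $N$, two terms of (2) then exceed $1/2$, which is impossible.

Thus $\pi'(s)\ne a$, and $L(s)\ge\Delta(s,\pi'(s))\ge t/(2N)$ on the event. ∎

**Remark 3.** Suppose the densities are only bounded by $\kappa$. Given the rewards of a fixed policy, its gaps are still independent with densities at most $\kappa$. We can restrict each gap in Steps 3 and 4 to positive values and sum over policies instead of conditioning on $\pi^*$. This proves (a) with an extra factor $K^{|S|}$. The dichotomy therefore also holds for Gaussian rewards on every fixed MDP.

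We now turn to the value error. For $B\subseteq S$, let $V^B(r)$ solve the Bellman equation that uses $m_i$ at states $i\in B$ and the maximum elsewhere. Thus $V^\emptyset=V^*$ and $V^S=V'$. We pass between them one state at a time.

**Lemma 3.** *Fix $s\notin B$ and the rewards outside $s$. There are functions $W:\mathbb R\to\mathbb R^S$ and $u_a:\mathbb R\to\mathbb R$, not depending on $r(s,\cdot)$, with the following properties. Each coordinate of $W$ is convex, nondecreasing and $1$-Lipschitz. Each $u_a$ is concave with slopes in $[1-\gamma,1]$. Moreover, $V^B=W(v_0)$ and $V^{B\cup\{s\}}=W(v_1)$, where $v_0\le v_1$ are the unique roots of*

$$\max_a\big(r(s,a)-u_a(v_0)\big)=0,\qquad\sum_ae^{(r(s,a)-u_a(v_1))/\tau(s,a)}=1. \tag{6}$$

*Proof.* Let $W(v)$ equal $v$ at $s$ and solve the equations at all other states. It is the limit of value iteration on those states, started from the constant $v$. Both $m_i$ and the maximum are convex, monotone and nonexpansive, so each iteration preserves the stated properties of $W$.

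Put $u_a(v)=v-\gamma(PW(v))(s,a)$. The two versions of the remaining equation at $s$ are those in (6), and their left sides are strictly decreasing in the unknown. The sum is at least $1$ at $v_0$, so $v_0\le v_1$. ∎

**Theorem 2.** *Let the $\xi(i,a)$ be independent centered Gumbel variables. For every MDP, every fixed $r$ and all positive $w(i,a)$,*

$$V'(r)\le\mathbb E\,V^*\Big(r+\frac{\xi}{Nw}\Big).$$

*Proof.* It suffices to show, for all $r$ and all $s\notin B$, that $V^{B\cup\{s\}}(r)\le\mathbb EV^B(\tilde r)$, where $\tilde r$ has the shocks added at $s$ only. The theorem follows by applying this to each state in turn, conditionally on the earlier shocks.

Write $\tau_a=\tau(s,a)$, and let $\mu_a$ be the terms of the sum in (6). Put $Y_a=\log\mu_a+\xi(s,a)$ and let $\hat a$ maximize $Y_a$. Let $\tilde v$ be the root $v_0$ for the rewards $\tilde r$. For every $a$,

$$u_a(\tilde v)\ge r(s,a)+\tau_a\xi(s,a)=u_a(v_1)+\tau_aY_a .$$

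By concavity, $u_a(\tilde v)-u_a(v_1)\le u_a'(v_1)(\tilde v-v_1)$, where $u_a'>0$ is the right derivative. Taking $a=\hat a$ gives

$$\tilde v-v_1\ge\frac{\tau_{\hat a}}{u'_{\hat a}(v_1)}\,Y_{\hat a}.$$

The first factor depends only on $\hat a$. The second has mean zero and is independent of $\hat a$. Hence $\mathbb E\tilde v\ge v_1$, and Jensen's inequality gives $\mathbb EW(\tilde v)\ge W(v_1)$. ∎

**Lemma 4.** *Let $X$ and $Y$ be independent and integrable. Suppose $X$ satisfies (U) and $\mathbb Ee^{\kappa Y}=1$. If $\Psi$ is a maximum of finitely many nondecreasing affine functions, then $\mathbb E\Psi(X+Y)\le\mathbb E\Psi(X)$.*

*Proof.* Up to a constant, $\Psi$ is a nonnegative combination of $x$ and of functions $(x-t)_+$. The linear part is covered by $\mathbb EY\le0$, which follows from Jensen's inequality.

Let $k(y)=\mathbb E(X+y-t)_+$, so that $k'(y)=\mathbb P(X>t-y)$. By (U), $e^{\kappa x}\mathbb P(X>x)$ is nondecreasing. Hence $e^{-\kappa y}k'(y)$ is nonincreasing, which means that $k$ is a concave function of $e^{\kappa y}$. Jensen's inequality gives $\mathbb Ek(Y)\le k(0)$. ∎

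**Theorem 3.** *If the rewards satisfy (U) and $\kappa\tau<1$, then for every state $i$,*

$$0\le\mathbb E\big[V'(i)-V^*(i)\big]\le\frac{\log\Gamma(1-\kappa\tau)-c_E\,\kappa\tau}{\kappa(1-\gamma)} . \tag{7}$$

*For fixed $\gamma$, $N$ and constant $w$, the right side equals the supremum of the expected error over all finite MDPs with rewards satisfying (U). If $\kappa\tau\ge1$, that supremum is infinite.*

*Proof.* Put $Y(j,a)=\tau(j,a)\xi(j,a)-\psi(\kappa\tau(j,a))/\kappa$, so that $\mathbb Ee^{\kappa Y(j,a)}=1$. Since $\psi$ is increasing, Theorem 2 gives

$$\mathbb EV'(r)\le\mathbb EV^*(r+Y)+H\psi(\kappa\tau)/\kappa .$$

As a function of any one reward, $V^*(i)=\max_\pi V^\pi(i)$ has the form required in Lemma 4. Removing the $Y(j,a)$ one at a time gives $\mathbb EV^*(r+Y)\le\mathbb EV^*(r)$. This proves (7).

For sharpness, take one state and $K$ independent exponential rewards of rate $\kappa$. Let $\alpha=\kappa\tau$, and let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process. The ordered values of $e^{-\kappa r(a)}$ have the law of $(T_k/T_{K+1})_{k\le K}$. The error $H(g_{1/\tau}(r)-\max_ar(a))$ therefore has the law of

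$$H\tau\log\sum_{k\le K}(T_1/T_k)^{1/\alpha}.$$

As $K\to\infty$, its mean increases to $H\tau\,\mathbb E\log(T_1^{1/\alpha}Z)$, where $Z=\sum_kT_k^{-1/\alpha}$. If $\alpha\ge1$, then $Z=\infty$ almost surely.

If $\alpha<1$, the Laplace functional of the Poisson process gives $\mathbb Ee^{-tZ}=\exp(-\Gamma(1-\alpha)t^\alpha)$. For an independent unit exponential $\mathcal E$, the variable $\Gamma(1-\alpha)(\mathcal E/Z)^\alpha$ is therefore unit exponential. Taking expected logarithms yields

$$\alpha\,\mathbb E\log Z=\log\Gamma(1-\alpha)+(1-\alpha)c_E .$$

Since $\mathbb E\log T_1=-c_E$, the limiting error is $H\psi(\alpha)/\kappa$. ∎

**Remark 4.** For $x\le1/2$ we have $\psi(x)\le\zeta(2)x^2$. The expected error is thus at most $\varepsilon$ once $Nw\ge\max\{2\kappa,\sqrt{\zeta(2)\kappa H/\varepsilon}\}$. The deterministic bound requires $Nw\ge H\log K/\varepsilon$.

Gaussian rewards do not satisfy (U) and need a separate argument.

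**Theorem 4.** *There are absolute constants $C_0,C_1$ with the following property. If the rewards are Gaussian with arbitrary means and variance $\sigma^2$, and $\tau\le\sigma/(C_0\sqrt{\log K})$, then for every state $i$,*

$$\mathbb E\big[V'(i)-V^*(i)\big]\le C_1H\tau^2\sqrt{\log K}/\sigma .$$

*For every $K$ and $\gamma$, this is optimal up to an absolute constant as $\tau\to0$.*

*Proof.* By scaling and (3), we may assume $\sigma=1$ and $\tau(j,a)\equiv\tau$. Below, $C$ denotes absolute constants, and $C_0$ is taken sufficiently large.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $h=\varphi/\Phi$. We use the standard facts that $h$ decreases, that $z+h(z)$ increases, that $-h'(z)=h(z)(z+h(z))$, and that $h(z)\le e^{-z^2/2}$ for $z\ge0$.

Work in the setting of Lemma 3. Let $J$ be a coordinate of $W$, and put

$$z_a(v)=u_a(v)-\mathbb Er(s,a),\qquad F(v)=\prod_a\Phi(z_a)=\mathbb P(v_0\le v),\qquad\Lambda(v)=\sum_ah(z_a).$$

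*Step 1.* We claim that

$$\mathbb P(v_1>v\mid v_0\le v)\le C\tau^2\Lambda(\Lambda+1). \tag{8}$$

Given $v_0\le v$, the variables $y_a=u_a(v)-r(s,a)$ are independent, with densities $\varphi(z_a-y)/\Phi(z_a)$ on $y>0$. The event $v_1>v$ is $\sum_aY_a>1$, where $Y_a=e^{-y_a/\tau}$. Let $\theta=1/(4\tau)$ and $z=\min_az_a$.

Suppose first that $z\le\theta$. On the event, $\sum_{b\ne a}(Y_b/(1-Y_a))^{1/2}>1$ for each $a$. Multiplying by $Y_a$ and summing gives

$$\sum_{a\ne b}\chi_a\chi_b>1,\qquad\chi_a=\Big(\frac{Y_a}{1-Y_a}\Big)^{1/2}=(e^{y_a/\tau}-1)^{-1/2}.$$

By concavity of $\log\varphi$, the density of $y_a$ is at most $h(\min(z_a,\theta))e^{\theta y}$. Thus $\mathbb E\chi_a\le C\tau h(\min(z_a,\theta))$, and the probability in (8) is at most $C\tau^2(\Lambda+Kh(\theta))^2$. Since $K^2h(\theta)\le1$ and $h(\theta)\le\Lambda$, inequality (8) follows.

Suppose now that $z>\theta$. Then $z$ is large and $\log K\le16z^2/C_0^2$. If the event holds and every $y_a$ exceeds $z^{-2}$, the second largest $Y_a$ is at least

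$$\frac{1-e^{-1/(\tau z^2)}}K\ge\frac1{2K\tau z^2}.$$

Two of the $y_a$ are then at most $\tau\log(2K\tau z^2)\le z/10$. The probability in (8) is therefore at most

$$2z^{-2}\sum_a\varphi(z_a-z^{-2})+K^2e^{-0.81z^2}.$$

In the sum, the terms with $z_a\le2z$ total at most $e\Lambda$. The others total at most $K\varphi(2z-1)\le\varphi(z)\le\Lambda$. Also $K^2e^{-0.81z^2}\le z^{-2}\varphi(z)$. Since $z^{-2}\le16\tau^2$, inequality (8) follows again.

*Step 2.* We claim that

$$\int J'F\Lambda^2\,dv\le\big(\sqrt{2\log K}+3\big)\int J'F\Lambda\,dv. \tag{9}$$

Almost everywhere, $F'=F\sum_ah(z_a)u_a'\ge F\Lambda/H$, so $F\Lambda\,dv$ is a finite measure. Now $J'$ is nondecreasing and $\Lambda$ is decreasing. By Chebyshev's association inequality for this measure, it suffices to prove (9) with $J'=1$.

Let $h(\bar z)=1/K$, so that $\bar z\le\sqrt{2\log K}$, and put $k_a=(h(z_a)-1/K)_+$. Then $\Lambda^2\le(\sum_ak_a)^2+2\Lambda$. By the Cauchy–Schwarz inequality,

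$$F\Big(\sum_ak_a\Big)^2\le F'\sum_a\frac{k_a}{u_a'} .$$

We have $-k_a'\le(\bar z+1)h(z_a)u_a'$, and $u_a'$ is nonincreasing. Hence

$$\frac{k_a(v)}{u_a'(v)}\le(\bar z+1)\int_v^\infty h(z_a(t))\,dt .$$

Fubini's theorem now gives $\int F(\sum_ak_a)^2\le(\bar z+1)\int F\Lambda$, which proves (9).

*Step 3.* By (8) and (9), with $c=C_1\tau^2\sqrt{\log K}$,

$$\mathbb E[J(v_1)-J(v_0)]=\int J'(v)\,\mathbb P(v_0\le v<v_1)\,dv\le c\int J'F\Lambda\,dv .$$

Let $\omega(y)$ be the value of $\mathbb EJ(v_0)$ after $y$ is added to all rewards at $s$. It is convex, because then $v_0=\max_au_a^{-1}(r(s,a)+y)$. Moreover,

$$\omega(y)-\omega(0)=\int J'\Big[F-\prod_a\Phi(z_a-y)\Big]dv ,$$

so Fatou's lemma gives $\omega'(0+)\ge\int J'F\Lambda\,dv$. Therefore $\mathbb EJ(v_1)\le\omega(c)$.

In other words, smoothing the state $s$ gains no more in expectation than adding $c$ to its rewards. Treating the states in turn gives $\mathbb EV'\le\mathbb EV^*+cH$.

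*Step 4.* For optimality, take one state and $K$ standard normal rewards. Let $\Delta$ be the difference between the two largest. Its density is continuous on $[0,\infty)$, and its value at zero is

$$K(K-1)\int\varphi^2\Phi^{K-2}=\mathbb E\max_ar(a),$$

by integration by parts. This is of order $\sqrt{\log K}$. The error is at least $H\tau\log(1+e^{-\Delta/\tau})$, so Fatou's lemma gives

$$\liminf_{\tau\to0}\tau^{-2}\,\mathbb E[V'-V^*]\ge\tfrac12\zeta(2)\,H\,\mathbb E\max_ar(a).\qquad∎$$

## VI. Examples

Each example has two actions, $a$ and $b$. In the first two, $\gamma>0$ and the rewards are independent Laplace variables.

**Example 1 (pairwise relaxation gains an order).** State 2 is absorbing. At state 1, the two actions stay with different probabilities and otherwise move to state 2. Every relaxation that ignores the action has $\lambda>0$, and this includes $w^*$. By Theorem 1, its expected loss at state 1 is $\Theta(N^{-2})$. With $w^\circ$, the expected loss is $O(N^{-3})$.

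**Example 2 (the third order is sharp).** State 3 is absorbing, and both actions at state 2 lead to it. At state 1, action $a$ leads to state 3 and action $b$ leads to state 2. Take $w\equiv1$, for which $\lambda=0$.

With probability at least a constant times $\tau^2$, the following all hold: $a$ is optimal at state 1 with gap in $[\gamma\tau/8,\gamma\tau/4]$, the gap at state 2 is at most $\tau$, and the gap at state 3 is at least $1$. On this event, $D=V'-V^*$ satisfies $D(3)=o(\tau)$ and $D(2)\ge\tau\log(1+e^{-1})>0.3\tau$. Hence, for small $\tau$,

$$Q'(1,b)-Q'(1,a)=-\Delta(1,b)+\gamma\big(D(2)-D(3)\big)>0 .$$

The greedy policy then loses at least $\gamma\tau/8$, so $\mathbb EL(1)=\Theta(N^{-3})$.

**Example 3 (the upper tail matters).** Theorems 3 and 4 give errors of order $H\tau^2$ on every MDP. Uniform rewards do not have this property.

Let $w$ be constant and $\tau\le1$. Put $k=\lceil\log_2(100/\tau^2)\rceil$ and $H=8k/\tau$. Take a binary tree of depth $k$ in which actions select children and leaves are absorbing. Let all rewards be independent and uniform on $[0,1]$, so that $V^*\le H$.

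With probability at least $1-1/e$, some leaf has both rewards above $1-\tau/10$. At the root we then have

$$V'\ge\gamma^kH\big(1-\tau/10+\tau\log2\big)\ge(H-k)(1+\tau/2)\ge H+H\tau/4 .$$

The expected error is therefore at least $H\tau/8$, which is within a constant factor of the deterministic bound.

## VII. Conclusion

A scalar relaxation parameter in G-SOVI rescales the smoothing parameter, and Theorem 3 gives its exact worst-case effect for rewards of bounded hazard rate. Parameters that depend on the action can do more. They make the greedy policy third order accurate precisely when they are proportional to the expected visit counts $\nu^\pi$.

Our error bounds are expectations at a given starting state, rather than max-norm bounds. We have not optimized the power of $H$ in Theorem 1. Finding the best such power, and the best dependence on $H$ for bounded rewards, remain open.
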